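# Encoder Gain Inflation in Feature Reconstruction Aided Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSFR trains an image codec by federated learning (FL) and refines it at the server by feature reconstruction (FR). Its $O(1/\sqrt T)$ guarantee uses a server learning rate $\eta_s$ of order $T^{-3/4}$ and assumes bounded server gradients. We show that the guarantee does not extend to encoders whose output scales with their last layer. Power normalization hides this scale from the clients, while FR can inflate it exponentially. In a two-parameter model started at the optimum, FedSFR leaves after $\Theta(T^{3/4}\log T)$ rounds and settles at the FR minimizer, whose distortion can be arbitrarily larger. For a trainable bias-free ReLU layer and a clipped decoder, with single-step uncompressed updates, we rule out convergence to any codec sufficiently close to the minimum distortion. This holds for every centered full-rank dataset and every noise level. For uncompressed models that are smooth with bounded gradients at unit scale, we find the threshold: $\eta_s=o(\log T/T)$ permits the rate $T^{-1/2+o(1)}$, whereas any positive multiple of $\log T/T$ prevents convergence on some model. For these models, rescaling one layer restores the original guarantee.

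## I. Introduction

Image semantic communication (ISC) commonly uses a neural encoder and decoder for joint source-channel coding (JSCC) [2]. FL allows these modules to be updated from distributed data, but uploading model updates is expensive. FedSFR [1] therefore lets some clients upload encoder features. The parameter server (PS) passes each feature through the decoder and then the encoder, and trains both to reproduce it.

Since FR is not the clients' objective, its influence must be limited. The authors of [1] use learning rates $\eta_c\asymp T^{-1/2}$ at the clients and $\eta_s\asymp T^{-3/4}$ at the PS. Assuming bounded server gradients, they state an $O(1/\sqrt T)$ rate and recommend $\eta_s<\eta_c$. The same schedule is analyzed for digital JSCC in [3], and it agrees with the theory of stochastic gradient descent (SGD) with bounded bias [5]. In contrast, [4] observes harmful FR steps experimentally and corrects their direction. These works do not determine how large $\eta_s$ may be when the server gradient can grow during training.

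Such growth is built into the model of [1]. The clients see only normalized features, whereas FR compares unnormalized ones. Scale-invariant losses are well studied under SGD and weight decay [6], [7], and SGD-induced scale drift in autoencoders is analyzed in [13]. Regression on self-generated targets is known to diverge in off-policy temporal-difference (TD) learning [8], [9], and a similar explosion is reported in self-supervised learning [10]. In FedSFR the two effects combine: FR increases a scale that the clients cannot observe, and this scale multiplies the strength of FR. Our contributions are as follows.

- We solve a model in which the two output gains of a codec are trained, for any numbers of local and server steps. We find the round at which FR takes over and the resulting distortion (Theorem 1).
- For a trainable bias-free ReLU layer and centered full-rank data, we show that Jensen's inequality forces inflation whenever the decoder is nearly optimal. With a clipped decoder and single-step uncompressed updates, FedSFR cannot converge to such a codec (Theorem 2).
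- For uncompressed models that are smooth with bounded gradients at unit gain, we locate the threshold for $\eta_s$ at order $\log T/T$ and give a repair (Theorem 3 and Corollary 1).

## II. System Model

### A. Image Semantic Communication

The image $X$ is uniform on a finite dataset $\mathcal D$, which is split equally among $K$ clients. With model parameters $w\in\mathbb R^N$, the link is
$$y=f_w(X)\in\mathbb R^d,\qquad Z=\frac{y}{\|y\|}+\mathbf n,\qquad \hat X=\mathrm{dec}_w(Z),$$
where $\mathbf n\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma>0$. The client loss is $l_c=\frac12\|\hat X-X\|^2$. Its mean is $F_k(w)$ at client $k$ and $F(w)$ over $\mathcal D$. Norms are Euclidean or Frobenius.

The encoder is *homogeneous* if $w=(W,v)$, where multiplying $W$ by $c>0$ multiplies $f_w$ by $c$ and leaves the decoder unchanged. We call $r=\|W\|$ its *gain*. Any encoder ending in an affine layer, possibly followed by a ReLU or parametric ReLU as in [2], is homogeneous. We consider only such encoders. The final activation is not specified in [1], and the tanh output of [3] is outside our scope.

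### B. Federated Learning

In round $t=0,\dots,T-1$, disjoint client sets $\mathcal A_m$ and $\mathcal A_o$ of sizes $K_m,K_o\ge1$ are drawn uniformly. FedSFR then proceeds as follows.

1. Each selected client takes $E_c$ mini-batch SGD steps from $w_t$ with rate $\eta_c$.
2. Clients in $\mathcal A_m$ upload their updates by top-$S$ sparsification with error feedback. The PS applies the average to obtain $w_{t+1/2}$.
3. Clients in $\mathcal A_o$ upload features $y$ from their updated encoders and reset their error memories.
4. The PS obtains $w_{t+1}$ by $E_s$ mini-batch SGD steps with rate $\eta_s$ on
$$l_s(w;y)=\tfrac12\|\hat y-y\|^2,\qquad \hat y=f_w\big(\mathrm{dec}_w(y/\|y\|+\mathbf n)\big).$$

We take the public data to be representative. That is, each server sample comes marginally from a uniform image of a uniform client in $\mathcal A_o$, chosen independently of the local steps. Channel noise is always fresh. The learning rates are constant within a run and may depend on $T$. All other quantities are fixed as $T\to\infty$. As in [1], the convergence measure is
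$$\mathcal R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2 .$$

## III. Gain Inflation under Feature Reconstruction

We begin with the scaling identities. Those for $l_c$ are standard [6], [7].

**Lemma 1.** *For a homogeneous encoder,*
$$\langle W,\nabla_Wl_c\rangle=0,\qquad -\langle W,\nabla_Wl_s\rangle=\langle\hat y,y-\hat y\rangle .$$
*If $W$ and $y$ are multiplied by $c>0$, then $\nabla_Wl_c$, $\nabla_vl_c$, $\nabla_Wl_s$, $\nabla_vl_s$ are multiplied by $c^{-1}$, $1$, $c$, $c^2$, respectively.*

*Proof.* The loss $l_c$ is invariant under $W\mapsto cW$. Moreover, $l_s(cW,v;y)=\frac12\|c\hat y-y\|^2$ and $l_s(cW,v;cy)=c^2l_s(W,v;y)$. Differentiate these identities. ∎

Thus the PS trains the decoder at the effective rate $\eta_sr^2$. Its gradient cannot be bounded over all gains unless $\nabla_vl_s$ vanishes. To first order, only the PS changes $r$, in the direction given by the sign of $\mathbb E\langle\hat y,y-\hat y\rangle$.

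For a linear last layer, the server update of $W$ has the form of undiscounted TD learning on the transition $\hat X\to X$. The on-policy case [9] is that in which $\hat X$ has the law of $X$. There, with a common encoder, $\mathbb E\langle\hat y,y-\hat y\rangle=-\frac12\mathbb E\|y-\hat y\|^2\le0$. The clients, however, aim at the minimum mean squared error (MMSE) decoder $g(Z)=\mathbb E[X\mid Z]$. For a ReLU layer, this reverses the sign.

**Lemma 2.** *Suppose that*
$$\|X\|\le1,\qquad \mathbb EX=0,\qquad \mathbb EXX^{\mathsf T}\succeq\nu I,\quad \nu>0.\tag{1}$$
*Let $\|W\|=1$, and let $y=(WX)_+$ be nonzero on $\mathcal D$. For any decoder, put $\hat y=(W\hat X)_+$ and $\Gamma=\mathbb E\|\hat X-g(Z)\|^2$. Then*
$$\mathbb E\langle\hat y,y-\hat y\rangle\ge J-\sqrt\Gamma-\Gamma,\qquad J=\frac{\nu^5e^{-2/\sigma^2}}{128(1+d\sigma^2)^2}.$$

*Proof.* Fix a nonzero row $W_j$. Let $P_j$ and $Q_j$ be the conditional means, given $Z$, of the positive and negative parts of $W_jX$. Put $\beta_j=P_j-Q_j=W_jg(Z)$ and $e_j=W_j(\hat X-g(Z))$. Then
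$$\mathbb E[\hat y_j(y_j-\hat y_j)\mid Z]=(\beta_j+e_j)_+(Q_j-e_j)\ge(\beta_j)_+Q_j-|e_j|\max(P_j,Q_j)-e_j^2 .$$
Since $\max(P_j,Q_j)\le\|W_j\|$, the last two terms cost at most $\sqrt\Gamma+\Gamma$ after summing and taking expectations. It remains to show that $\sum_j\mathbb E[(\beta_j)_+Q_j]\ge J$.

By (1),
$$q_j:=\mathbb EQ_j=\mathbb Ey_j=\tfrac12\mathbb E|W_jX|\ge\tfrac\nu2\|W_j\|.$$
Let $s_x$ be the normalized feature of image $x$. The likelihood ratio of $x$ against pure noise is $L_x(z)=\exp((\langle s_x,z\rangle-\frac12)/\sigma^2)$. By Bayes' rule, $Q_j/q_j$ is a weighted average of the $L_x$ divided by their uniform average. That uniform average is also the density of $Z$ relative to $\mathbf n$. Jensen's inequality therefore gives
$$\mathbb E\frac{q_j}{Q_j}\le\max_{x,x',x''}\mathbb E\frac{L_x(\mathbf n)L_{x'}(\mathbf n)}{L_{x''}(\mathbf n)}=\max_{x,x',x''}\exp\frac{\|s_x+s_{x'}-s_{x''}\|^2-1}{2\sigma^2}\le e^{2/\sigma^2},$$
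because the $s_x$ are nonnegative unit vectors. Hence $\mathbb E[(\beta_j)_+/Q_j]\le2e^{2/\sigma^2}/\nu$.

Since $\mathbb E\beta_j=0$, we also have $\mathbb E(\beta_j)_+\ge\mathbb E\beta_j^2/(2\|W_j\|)$. Two applications of Cauchy–Schwarz yield
$$\sum_j\mathbb E[(\beta_j)_+Q_j]\ge\frac{\nu e^{-2/\sigma^2}}8\sum_j\frac{(\mathbb E\beta_j^2)^2}{\|W_j\|^2}\ge\frac{\nu e^{-2/\sigma^2}}8\big(\mathbb E\|Wg(Z)\|^2\big)^2 .$$
Finally,
$$\mathbb E\langle Wg(Z),Z\rangle=\mathbb E\langle WX,Z\rangle=\mathbb E\|y\|\ge\|\mathbb Ey\|\ge\nu/2,$$
and $\mathbb E\|Z\|^2=1+d\sigma^2$. Thus $\mathbb E\|Wg(Z)\|^2\ge\nu^2/(4(1+d\sigma^2))$. ∎

## IV. Convergence Analysis

Throughout this section, $T$ is sufficiently large and implicit constants are independent of $t$ and $T$.

### A. The Takeover Round

Let $h$ be a fixed continuous map with $h(cx)=ch(x)$ for $c>0$ and $h\ne0$ on $\mathcal D$. Bias-free ReLU networks of any depth have this scaling property. Let $g$ be the MMSE decoder for the encoder $h$, and write $\hat h=h(g(Z))$. Define
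$$m=\mathbb E\|g(Z)\|^2,\qquad A=\mathbb E\|\hat h\|^2,\qquad \lambda=\mathbb E\langle\hat h,h(X)-\hat h\rangle .$$
We assume $\lambda>0$, which implies $m,A>0$. Lemma 2 and Section V supply examples. Put $v^\circ=1+\lambda/A$.

The *two-gain model* has parameters $w=(a,v)\in\mathbb R^2$, encoder $a\,h(X)$, and decoder $s(v)g(Z)$. The function $s$ is smooth, has bounded derivatives, takes values in a compact subset of $(0,\infty)$, and satisfies $s(v)=v$ on $I=[\frac12,v^\circ+1]$. For $a>0$ and $v\in I$,
$$F(a,v)=\min F+\tfrac m2(v-1)^2 .$$
The clients therefore prefer $v=1$, whereas the mean FR loss at a common encoder gain is minimized at $v^\circ$.

**Theorem 1.** *Run FedSFR on the two-gain model from the optimum $(1,1)$, with any $E_c,E_s\ge1$ and at least one entry retained per layer. Suppose that $\eta_s>0$ and, for some $c_0>0$,*
$$\omega:=\eta_c+\eta_s/\eta_c+\eta_s\eta_cT=O(T^{-c_0}).$$
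*Define*
$$t_*=\frac{\log(\eta_c/\eta_s)}{2\lambda E_s\eta_s}.$$
*For every $\varepsilon\in(0,\frac12)$, with probability tending to one, all $t\le T$ satisfy*
$$|v_t-1|\le\varepsilon\ \text{ if } t\le(1-\varepsilon)t_*,\qquad |v_t-v^\circ|\le\varepsilon\ \text{ if } t\ge(1+\varepsilon)t_*.$$
*Consequently,*
$$\mathcal R_T=m^2(v^\circ-1)^2\,(1-t_*/T)_++o(1).\tag{2}$$

*Proof.* The client gradient in $a$ is zero. Hence sparsification is exact, the error memories vanish, and the uploaded features are $a_th(X)$. Since $g$ and $s$ are bounded, each server step changes $a$ by $O(\eta_sa_t)$, so $a$ stays positive. For $v\in I$,
$$\begin{aligned}\partial_vl_c&=v\|g(Z)\|^2-\langle g(Z),X\rangle,\\ (\partial_al_s,\partial_vl_s)&=\big(av\|\hat h\|^2-a_t\langle\hat h,h(X)\rangle\big)\,(v,a).\end{aligned}\tag{3}$$
Put $\eta=E_c\eta_c$, $\mu=E_s\eta_s$, and
$$x_t=\frac{\mu Aa_t^2}{\eta m},\quad \ell_t=\eta m(1+x_t),\quad u_t=\frac{1+x_tv^\circ}{1+x_t},\quad\Delta_t=v_t-u_t .$$
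Here $x_t$ is the strength of the PS relative to the clients, and $u_t$ is the point at which their mean updates cancel. Let $\theta=\omega^{1/3}$, and let $\tau$ be the first $t$ with $|\Delta_t|>\theta$. Note that $\Delta_0=O(\omega)$ and $\eta_s^2T\le\omega^2$.

*Step 1: The steps remain small.* We show by induction that, for $t<\min(\tau,T)$, we have $\ell_t=O(\omega)$ and all values of $v$ in round $t$ lie in $I$.

Suppose that this holds before round $t$. By (3), $a\partial_al_s=v\partial_vl_s$, which is the balancing identity of [11]. A server step in round $j<t$ therefore increases $a^2-v^2$ by at most $\eta_s^2(\partial_al_s)^2=O(\eta_s^2a_j^2)$. Aggregation changes it by $O(\eta_c)$. Thus
$$a_t^2\le C(1+\eta_cT)+C\eta_s^2\sum_{j<t}a_j^2 .$$
Grönwall's inequality gives $a_t^2=O(1+\eta_cT)$, so $\ell_t=O(\omega)$. Every step of round $t$ then moves $v$ by $O(\omega)$. As $u_t\in[1,v^\circ]$ and $|\Delta_t|\le\theta$, the round stays in $I$.

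*Step 2: One-round expansions.* Within such a round, $v=v_t+O(\omega)$ and $a=a_t(1+O(\omega))$. Evaluate (3) at $(a_t,v_t)$ and use $\mathbb E\langle g(Z),X\rangle=m$ and $\mathbb E\langle\hat h,h(X)\rangle=Av^\circ$. This gives
$$v_{t+1}-v_t=-\ell_t\Delta_t+\xi_t+O(\omega\ell_t),$$
$$\log(x_{t+1}/x_t)=2\mu Av_t(v^\circ-v_t)+\zeta_t+O(\omega\mu),\tag{4}$$
where $\xi_t=O(\ell_t)$ and $\zeta_t=O(\mu)$ are martingale differences. Since $u_t$ is a Lipschitz function of $\log x_t$, it changes by $O(\mu)=O(\omega\ell_t)$. Therefore
$$\Delta_{t+1}-\Delta_t=-\ell_t\Delta_t+\xi_t+O(\omega\ell_t).$$

*Step 3: Tracking.* We use an exponential drift argument in the style of [12]. If $t<\tau$ and $\Delta_t\ge\theta/2$, then $\Delta_{t+1}-\Delta_t\le\xi_t-\ell_t\theta/4$. Take $\gamma=c\theta/\omega$ with a small constant $c>0$. By Hoeffding's lemma and $\ell_t=O(\omega)$, the process $e^{\gamma\Delta_t}$ is a supermartingale during these rounds.

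To exceed $\theta$, the process $\Delta_t$ must enter $[\theta/2,3\theta/4]$ and then rise by $\theta/4$ without falling below $\theta/2$. For each entry time, the maximal inequality bounds this probability by $e^{-\gamma\theta/4}$. The same applies to $-\Delta_t$, so
$$\Pr(\tau\le T)\le2T\exp(-c\,\omega^{-1/3}/4)\to0 .$$
By Kolmogorov's inequality, all partial sums of $\zeta_t$ up to $\min(\tau,T)$ lie in $[-\theta,\theta]$, except with probability $O(\mu^2T/\theta^2)=o(1)$. We now exclude both exceptional events.

*Step 4: The transition.* Equation (4) becomes
$$\log(x_{t+1}/x_t)=2\mu\big(\Lambda(x_t)+O(\theta)\big)+\zeta_t,\qquad \Lambda(x)=\lambda\frac{1+xv^\circ}{(1+x)^2}.$$
Choose $\delta\in(0,1)$ so small that $|\Lambda-\lambda|\le\varepsilon\lambda/4$ on $[0,\delta]$ and $\delta(v^\circ-1)\le\varepsilon/2$. Up to the first round with $x_t>\delta$,
$$\log x_t=-\log(\eta_c/\eta_s)+2\lambda\mu t(1+\rho_t)+O(1),\qquad|\rho_t|\le\varepsilon/3 .$$
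This first round comes after $(1-\varepsilon)t_*$. It comes before $(1+2\varepsilon/3)t_*$ if the run lasts that long.

On $[0,2/\delta]$, the function $\Lambda$ has a positive minimum. Hence $x_t$ reaches $2/\delta$ within another $O(1/\mu)=o(t_*)$ rounds. On any later stretch below $2/\delta$ the drift is positive, so $\log x_t$ falls at most $O(\theta)$ below $\log(2/\delta)$. Thus $x_t\ge1/\delta$ from then on.

We have $|u_t-1|\le\varepsilon/2$ when $x_t\le\delta$, and $|u_t-v^\circ|\le\varepsilon/2$ when $x_t\ge1/\delta$. This proves the claims about $v_t$. The transition window contains at most $4\varepsilon T+1$ rounds of the run, and $\nabla F$ is bounded. Letting $\varepsilon\to0$ gives (2). ∎

For the schedule of [1], $\omega\asymp T^{-1/4}$ and $t_*\asymp T^{3/4}\log T$. Hence $\mathcal R_T\to m^2(v^\circ-1)^2>0$. Although $\eta_s/\eta_c\to0$, the limit is exactly the FR minimizer. This does not contradict the conditional theorem of [1]. It shows that the gradient bound assumed there excludes behavior that the algorithm itself produces.

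### B. Fully Trainable ReLU Encoders

We now train every parameter. Let the encoder be $(WX)_+$, and let the decoder be $\Pi(V\psi_U(Z))$ with $v=(V,U)$. Here $\psi_U(z)$ is any network that is locally Lipschitz in $(U,z)$, and $\Pi$ clips by projecting onto the ball of radius 2.

Gradients are computed by backpropagation, with locally bounded choices at kinks. Outputs of norm 2 count as clipped. A zero feature is normalized to zero, with zero derivative.

For $M\ge1$, let $\mathcal G_M$ be the set of models satisfying
$$\|v\|\le M,\qquad\min_{X\in\mathcal D}\|(WX)_+\|\ge\|W\|/M>0,\qquad\Gamma\le J^2/36 .$$
This set places no restriction on the gain.

Let $F^*$ be the infimum of $F$ over encoders of this form and all decoders. Then $F\ge F^*+\Gamma/2$. Hence every codec with nonzero features and $F<F^*+J^2/72$ has a neighborhood inside some $\mathcal G_M$. Such codecs exist when $\psi_U$ is a softmax layer with $|\mathcal D|$ units, since the MMSE decoder has that form.

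**Theorem 2.** *Assume (1), $E_c=E_s=1$, and $S=N$. Let $\eta_c\to0$, $\eta_s\to0$, and $\eta_sT/\log T\to\infty$. For every $M$ and every initial model with $W\ne0$,*
$$\Pr\big(\#\{t<T:w_t\notin\mathcal G_M\}>JT/100\big)\to1 .$$

*Proof.* Fix a round. Write $r=\|W_t\|$, and use primes for the aggregated model. Give every client, selected or not, a mini-batch gradient $b_k=(b_{k,W},b_{k,v})$, independently of the selection. Lemma 1 gives
$$r'^2=r^2+\eta_c^2\Big\|\frac1{K_m}\sum_{k\in\mathcal A_m}b_{k,W}\Big\|^2 .\tag{5}$$
For each server sample, define
$$\chi=\langle\hat y,y-\hat y\rangle/r'^2-(\|\hat X\|-1)_+,$$
and let $\bar\chi$ be its batch average. Since $\langle\hat y,y\rangle\ge0$ and $\|\hat y\|\le2r'$, we always have $\chi\ge-5$. By Lemma 1,
$$r_{t+1}\ge\langle W_{t+1},W'\rangle/r'\ge r'(1+\eta_s\bar\chi).\tag{6}$$

*Step 1: Calm rounds.* Suppose that $w_t\in\mathcal G_M$. For a constant $\theta\le1/(2M)$, call the round *calm* if $\eta_c\|b_{k,W}\|\le\theta r$ and $\eta_c\|b_{k,v}\|\le\theta$ for all $k$. In a calm round, $r/(2M)\le\|y\|\le2r'$. In particular, $\langle\hat y,y-\hat y\rangle\le\|y\|^2/4\le r'^2$, so $\chi\le1$.

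Condition on the past and on all $b_k$. The image behind each server sample is still uniform on $\mathcal D$. Also $(\|\hat X\|-1)_+\le\|\hat X-g(Z)\|$. If the local and aggregated models were both replaced by $w_t$, Lemma 2 would therefore give
$$\mathbb E\chi\ge J-2\sqrt\Gamma-\Gamma\ge J/2 .$$
After the encoder matrices are divided by $r$, all parameters in a calm round lie in a fixed compact set, within $O(\theta)$ of those of $w_t$. On this set $\chi$ is bounded, and it is uniformly continuous when the noise is bounded. We can thus fix $\theta$, independently of $r$ and $T$, so that
$$\mathbb E[\bar\chi\mid\text{past},b_1,\dots,b_K]\ge J/4\quad\text{in calm rounds}.\tag{7}$$

On $\mathcal G_M$, both $r\|b_{k,W}\|$ and $\|b_{k,v}\|$ are uniformly bounded when the batch noise is bounded. Hence the condition on $b_{k,v}$ fails with probability $o(1)$, uniformly on $\mathcal G_M$. If $r\ge1$, the round is calm with probability $1-o(1)$.

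*Step 2: The gain grows on $\mathcal G_M$.* Define
$$Y_t=\min\{\eta_s^{-1}\log(r_{t+1}/r_t),\ 7\cdot2^K\}.$$
By (5) and (6), $Y_t\ge-6$ in every round. In a calm round, $Y_t\ge\bar\chi-25\eta_s$.

Suppose instead that $\eta_c\|b_{k,W}\|>\theta r$ for some $k$. Let $\rho$ be the largest norm of an average of $K_m$ of the $b_{i,W}$. Since $K_m<K$, exchanging one member of a subset shows that $\|b_{i,W}-b_{j,W}\|\le2K_m\rho$ for all $i,j$. Hence $\|b_{k,W}\|\le(2K_m+1)\rho\le2K\rho$.

A maximizing subset is selected with probability at least $2^{-K}$. In that event, (5) gives $r'^2\ge r^2(1+\theta^2/(4K^2))$, so $Y_t=7\cdot2^K$. The conditional mean of $Y_t$ in this case is therefore at least $7-6=1$. Combining the cases with (7) gives
$$\mathbb E[Y_t\mid\text{past}]\ge J/5\quad\text{whenever }w_t\in\mathcal G_M.\tag{8}$$

*Step 3: A large gain ejects the model.* Consider a calm round. For an unclipped sample, $\hat y$ is locally homogeneous in $V$, so
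$$-\langle V',\nabla_Vl_s\rangle=\langle\hat y,y-\hat y\rangle\ge r'^2\chi .$$
For a clipped sample, the left side is zero and $\chi\le0$. Thus $\langle V_{t+1},V'\rangle\ge\eta_sr'^2\bar\chi$.

By (7) and $\bar\chi\le1$, the event $\bar\chi\ge J/8$ has conditional probability at least $J/8$. Since $\|V'\|\le M+1$ and $\eta_sT^2\to\infty$, this event forces $\|V_{t+1}\|>M$ when $r\ge T$. Consequently,
$$\Pr(w_{t+1}\notin\mathcal G_M\mid\text{past})\ge J/9\quad\text{if }w_t\in\mathcal G_M\text{ and }r_t\ge T.\tag{9}$$

*Step 4: Counting.* Let $B=\#\{t<T:w_t\notin\mathcal G_M\}$. Center $Y_t$ and $\mathbf 1\{w_{t+1}\notin\mathcal G_M\}$ by their conditional means. By Kolmogorov's inequality, both resulting martingales stay within $T^{2/3}$ of zero with probability tending to one.

On that event, suppose that $B\le JT/100$. For $t\ge T/2$, (8) yields
$$\log(r_t/r_0)\ge\eta_s(Jt/5-7B-T^{2/3})\ge J\eta_sT/50,$$
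so $r_t\ge T$. Now (9) gives
$$B\ge\tfrac J9(T/2-2-B)-T^{2/3}>JT/100,$$
a contradiction. ∎

Theorem 2 imposes no relation between $\eta_s$ and $\eta_c$. In a fixed fraction of the rounds, the model has excess distortion, large decoder weights, or a feature that nearly vanishes relative to the gain. This fraction depends neither on $M$ nor on the decoder architecture.

### C. The Threshold and a Repair

For the converse, we impose smoothness and bounded gradients only near unit gain. This is compatible with Lemma 1.

**Assumption 1.** For $\frac12\le\|W\|\le2$, each $F_k$ is twice continuously differentiable with $\|\nabla^2F_k\|\le G$, and client gradients are unbiased. In this region, $\|\nabla l_c\|\le G$ and $\|\nabla l_s\|\le G$ almost surely, for features produced by any model in the region. The initial gain is 1.

The two-gain model satisfies Assumption 1. We do not claim it for the networks of Theorem 2.

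**Theorem 3.** *Let Assumption 1 hold, with $S=N$ and any $E_c,E_s\ge1$.*

*(i) If $\eta_sT=o(\log T)$, then some $\eta_c=T^{-1/2+o(1)}$ gives $\mathcal R_T\le T^{-1/2+o(1)}$. If $\eta_sT=O(1)$, it gives $\mathcal R_T=O(T^{-1/2})$.*

*(ii) If the PS replaces $W$ by $W/\|W\|$ after every round, then $\eta_c\asymp T^{-1/2}$ and $\eta_s=O(T^{-3/4})$ give $\mathcal R_T=O(T^{-1/2})$.*

*Proof.* For (i), put $C_0=1+4E_sG$, $R=e^{C_0\eta_sT}$, and $\eta_c=\alpha/(R^2\sqrt T)$. We show by induction that $|\log r_t|\le1+\log R$.

By Lemma 1, a client step changes $W$ by at most $\eta_cG/r_t$, and a server step by at most $\eta_sGr_t$. Both are $o(r_t)$, so the rescaled Assumption 1 applies throughout the round. Each client step is orthogonal to the current local $W$, which is within $O(\eta_c/r_t)$ of $W_t$. Aggregation therefore changes $r^2$ by $O(\eta_c^2/r_t^2)$. It follows that
$$|\log(r_{t+1}/r_t)|\le C\eta_c^2R^4+C_0\eta_s=C\alpha^2/T+C_0\eta_s,$$
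with $C$ independent of $\alpha$. Choosing $C\alpha^2\le1$ closes the induction.

At these gains, client gradients are $O(R)$, while Hessians and server gradients are $O(R^2)$. Hence
$$\|w_{t+1}-w_t\|=O(\eta_cR+\eta_sR^2),$$
$$\mathbb E[w_{t+1}-w_t\mid\text{past}]=-E_c\eta_c\nabla F(w_t)+O(\eta_c^2R^3+\eta_sR^2).$$
Taylor's formula, Young's inequality, and $\eta_cR^2\le1$ give
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\tfrac{E_c\eta_c}2\mathbb E\|\nabla F(w_t)\|^2+O\big(R^4(\eta_c^2+\eta_s^2/\eta_c)\big).$$
Summing over $t$ and using $F\ge0$, we obtain
$$\mathcal R_T=O\Big(\frac1{\eta_cT}+R^4\eta_c+R^4\frac{\eta_s^2}{\eta_c^2}\Big).\tag{10}$$
Since $\eta_s\le R/T$, this is $O(R^2/\sqrt T+R^{10}/T)$, which proves (i).

In (ii), every round starts at gain 1 and the rescaling leaves $F$ unchanged. The same calculation gives (10) with $R=1$. ∎

**Corollary 1.** *The condition $\eta_sT=o(\log T)$ in Theorem 3(i) is sharp. Suppose that $\limsup\eta_sT/\log T>0$ and $\eta_s=O(T^{-b})$ for some $b>\frac12$. Then one fixed model satisfying Assumption 1 has $\limsup\mathcal R_T>0$ for every $\eta_c=T^{-1/2+o(1)}$.*

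*Proof.* Along a subsequence, $\eta_sT\ge\gamma\log T$ for some $\gamma>0$. Take a two-gain model with $\lambda>0$. Multiplying $h$ by $c$ multiplies $\lambda$ by $c^2$ and preserves $m$ and $v^\circ$, so we may arrange $\lambda\ge1/\gamma$. Then $t_*\le T/2$ eventually along the subsequence, and (2) applies. ∎

## V. Worked Examples

We evaluate the limit in Theorem 1 for two datasets under the schedule of [1]. In both, the model is fixed before $T\to\infty$.

**Worse than sending nothing.** Let $X=\pm1$ and $h(x)=(x_+,(-x)_+)$. Then $g=\tanh((Z_1-Z_2)/(2\sigma^2))$. Given $Z$, the sign of $g$ is correct with probability $(1+|g|)/2$. Hence $A=m$ and
$$\lambda=\tfrac12\mathbb E\big[|g|(1-|g|)\big]>0 .$$
FedSFR moves the mean squared error from its optimum $1-m$ to $1-m+\lambda^2/m$. As $\sigma\to\infty$, $\sigma g$ converges to a centered Gaussian, together with its first two absolute moments. Thus $m\to0$ and $\lambda^2/m\to1/(2\pi)$. For strong noise, the final error exceeds the error 1 of a receiver that always outputs zero.

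**Unbounded loss at every noise level.** Fix $\sigma$. Let $X$ be uniform on $\{(1,0),(0,1)\}$, and for $L\ge1$ let
$$h(x)=\big((x_1-Lx_2)_+,\ (x_2-Lx_1)_+\big).$$
Since $h(X)=X$ on the dataset, $g=(p,1-p)$, $m$, and the optimal distortion do not depend on $L$. Put $H=(p-L(1-p))_+\in[0,1]$. By symmetry, and since $p>\frac12$ when $H>0$,
$$v^\circ=\frac{\mathbb E[Hp]}{\mathbb EH^2}\ge\frac{\mathbb EH}{2\,\mathbb EH^2}.$$

For $\varepsilon\in(0,1)$, we have $H>\varepsilon$ exactly when $\log\frac p{1-p}>\log\frac{L+\varepsilon}{1-\varepsilon}$. The log-odds follow a fixed Gaussian mixture. As $L\to\infty$, the thresholds for $\varepsilon$ and $\varepsilon/2$ diverge and remain a positive distance apart. Therefore
$$\frac{\mathbb EH^2}{\mathbb EH}\le\varepsilon+\frac{2\Pr(H>\varepsilon)}{\varepsilon\Pr(H>\varepsilon/2)}\longrightarrow\varepsilon .$$
Since $\varepsilon$ is arbitrary, $v^\circ\to\infty$. In particular, $\lambda>0$ for large $L$. The limiting excess distortion $\frac m2(v^\circ-1)^2$, and with it the loss in peak signal-to-noise ratio, can thus be arbitrarily large.

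## VI. Conclusion

With a homogeneous encoder, the weight of FR on the decoder is $\eta_sr^2/\eta_c$, and FR itself controls the gain $r$. The rule $\eta_s<\eta_c$ therefore does not ensure convergence. For uncompressed models satisfying Assumption 1, the threshold for the server rate has order $\log T/T$. For the same models, resetting the gain each round restores the $T^{-3/4}$ schedule without extra communication.

These results are asymptotic, and $J$ is very small when the noise is weak, so they do not conflict with the early training gains reported in [1]. Extending Theorem 2 to deep encoders with trainable biases remains open.
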